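# The Sample Cost of Projection-Based Pessimism in Model-Based Reinforcement Learning with Convex Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic Model-Based Reinforcement Learning (MBRL) has Probably Approximately Correct (PAC) guarantees under partial coverage when the worst plausible model is found exactly. The `MA-PMBRL` algorithm replaces this search by Projected Gradient Descent (PGD). We determine how many samples such a replacement must cost. We consider finite Markov Decision Processes (MDPs) with discount factor $\gamma\ge1/2$, transitions that are affine in a parameter from a convex subset of $\mathbb R^p$, and independent data whose model-based concentrability coefficient is at most $C$. Suppose the learner accesses the parameter set only through polynomially many convex programs, such as likelihood fits and projections. Then, up to logarithms, the minimax sample size for normalized suboptimality $\varepsilon$ below a small constant is

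$$\frac{C}{(1-\gamma)^2}\Big(\frac{p}{\varepsilon^2}+\frac{p^2}{\varepsilon^{4/3}}\Big).$$

Exact pessimism needs only the first term. The lower bound uses no complexity assumption, and a new clipped critic matches it. We also derive group bounds for communicating agents. Finally, for explicitly given polytopes, we show that no polynomial-time learner attains the first term within polylogarithmic factors unless NP = RP.

## 1 Introduction

An agent that learns from logged data should avoid policies that the data cannot support. Uehara and Sun [2] achieve this with `CPPO`, which maximizes the smallest value over all models that fit the data. Its suboptimality is of order $\sqrt{C\ln|\mathcal M|/n}$, up to horizon factors. Here $\mathcal M$ is the model class, $n$ is the sample size, and $C$ bounds a concentrability coefficient defined through $\mathcal M$. However, the minimization over models is not convex.

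Wen, Li, Xu and Zhao [1] make this scheme implementable for connected vehicles. In their `MA-PMBRL`, each agent pools samples with its neighbors, computes a Maximum Likelihood Estimate (MLE), and searches for a pessimistic model by PGD. Their group PAC bound contains a term of the `CPPO` type, together with terms that do not decrease with the sample size. Its analysis also treats the PGD output as an exact minimizer. The natural improvement would be to keep the `CPPO` term alone, for an algorithm that only fits and projects.

We show that this improvement is impossible, and we identify the rate that can be achieved instead. We work with convex classes of finite MDPs that are affine in $p$ parameters. This setting is favorable to PGD, because every fit and every projection is a convex program. The role of $\ln|\mathcal M|$ is played by $p\ln n$. With values normalized to $[0,1]$, define

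$$E_n=\frac1{1-\gamma}\sqrt{\frac{Cp}{n}},\qquad R(n)=\min\Big\{1,\;E_n+\big(\sqrt p\,E_n\big)^{3/2}\Big\}.\tag{1}$$

Throughout, $\gamma\ge1/2$, $C\ge1$ and $n\ge p\ge3$. The contributions are as follows.

- Every learner that accesses the class through $Q$ convex programs has worst-case suboptimality $\Omega\big(\min\{1,E_n+(E_n\sqrt{p/\ln(20Q)})^{3/2}\}\big)$ (Theorem 2). This includes `MA-PMBRL`, run on an affine class, with any step sizes, restarts and actor. Exact pessimism attains $\tilde O(E_n)$.
- An algorithm `Clip-PMBRL` attains $\tilde O(R(n))$ with polynomially many convex programs (Theorem 1). Hence (1) is the minimax rate of such learners, jointly in $n$, $p$, $C$ and $\gamma$, up to logarithms. The resulting group bound is tight on disjoint equal cliques (Theorem 3).
- When the class is an explicit polytope, constant accuracy from $p\,\mathrm{polylog}(p)$ samples in polynomial time would imply NP = RP (Theorem 4).

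The lower bounds concern the model-based coefficient, which appears in the main theorems of [1] and [2]. They do not hold a density ratio bounded.

Section 2 reviews earlier work, and Section 3 sets up the problem. Sections 4 and 5 present and analyze the algorithm. Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Related Works

### 2.1 Pessimistic Reinforcement Learning

`CPPO` [2] comes without an efficient implementation for general classes. `RAMBO-RL` [3] trains the adversarial model by gradient steps. `MoMA` [4] proves its guarantee assuming an oracle for the nonconvex minimization. Efficient minimax-optimal methods are known for tabular models under density-ratio coverage [5].

Pointwise penalties [6] are tractable, but in our setting their usual analysis gives $\tilde O(\sqrt pE_n)$, that is, $p^2/\varepsilon^2$ samples. Zanette, Wainwright and Brunskill [7] avoid such a loss for linear action-value functions, where the critic solves a convex program. For affine transition models we reduce the loss, and we show that what remains is unavoidable. Our algorithm borrows the actor-critic structure of [7], a halting option in the spirit of `MOReL` [8], and robust Bellman backups [9].

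### 2.2 Computational Barriers

Robust policy evaluation over non-rectangular polytopes is NP-hard [10]. Kitamura et al. [11] recently proved that finding an approximately optimal robust policy is also NP-hard. These results concern a prescribed max-min problem. They do not exclude a different algorithm with the same PAC guarantee. Our bounds concern the learning problem itself, and we know of no earlier bound of this kind under the model-based coefficient.

Hiding a vertex from an oracle is the classical way to show that diameters of convex bodies are hard to approximate [12], [13]. In our construction the hidden vertex generates the data, so it must remain hidden after the data are seen. Theorem 4 uses the encoding of two-prover games as quadratic programs [14] and Selman's self-reduction [15].

## 3 Preliminaries and System Model

### 3.1 Preliminaries

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a known reward $r(s,a)\in[0,1]$, a known initial distribution $\mu_0$, and an unknown kernel $T$. Write $h=1-\gamma$.

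A *partial policy* satisfies $\pi(a|s)\ge0$ and $\sum_a\pi(a|s)\le1$. With the remaining probability the agent halts. For a stochastic or substochastic kernel $P$, the occupancy $d=d_P^\pi$ is the unique solution of

$$d(s,a)=\pi(a|s)\big[h\mu_0(s)+\gamma(dP)(s)\big],\qquad (dP)(s)=\sum_{\bar s,\bar a}d(\bar s,\bar a)P(s|\bar s,\bar a).\tag{2}$$

Its Neumann series shows that it is entrywise nondecreasing in $\pi$ and $P$. The normalized value is $J_{P,\pi}=\langle d_P^\pi,r\rangle$, which is $h$ times the discounted return. In particular, completing a partial policy to an ordinary one cannot lower its value.

Let $\pi^*$ be an optimal policy for $T$, and let $d^*=d_T^{\pi^*}$. The *gap* of $\pi$ is $J_{T,\pi^*}-J_{T,\pi}$.

**Assumption 1 (Convex Model Class).** The map $\phi\mapsto T_\phi$ is affine on a Euclidean space of dimension at most $p$. The set $\Phi$ is compact and convex, and $T_\phi$ is a kernel for every $\phi\in\Phi$. The true kernel is $T=T_{\phi^*}$ with $\phi^*\in\Phi$.

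**Assumption 2 (Data).** The dataset $\mathcal D$ consists of $n$ independent triples with $(s,a)\sim\rho$ and $s'\sim T(\cdot|s,a)$.

**Definition 1 (Concentrability Coefficient [2]).** Let $\mathrm{TV}$ denote total variation distance. Then $C_{\pi^*}$ is the smallest constant such that, for all $\phi\in\Phi$,

$$\mathbb E_{d^*}\mathrm{TV}\big(T_\phi(\cdot|s,a),T(\cdot|s,a)\big)^2\le C_{\pi^*}\,\mathbb E_{\rho}\mathrm{TV}\big(T_\phi(\cdot|s,a),T(\cdot|s,a)\big)^2 .$$

The definition in [1] restricts $\phi$ to a constraint set. That can only decrease the coefficient, so our lower bounds apply to it as well.

### 3.2 System Model

**Definition 2 ($Q$-Call Learner).** The learner knows $\mathcal D$, $r$, $\mu_0$, $\gamma$, the map $\phi\mapsto T_\phi$, and a bound $C\ge C_{\pi^*}$. It accesses $\Phi$ through at most $Q$ adaptive calls. A call submits any lower semicontinuous convex function $F$ with values in $\mathbb R\cup\{+\infty\}$. The answer is the minimizer of $F$ over $\Phi$ of least Euclidean norm, or "infeasible" if $F\equiv+\infty$ on $\Phi$. Randomization and all other computation are free.

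Under Assumption 1, the MLE takes one call. The Kullback-Leibler (KL) constraint of [1] is convex in $\phi$, so each PGD projection also takes one call. Rollouts, value gradients and actor updates take none. Thus `MA-PMBRL` is a $Q$-call learner, where $Q$ counts its fits and PGD steps.

In the multi-agent case, $I$ agents face the same MDP on a fixed communication graph. Each draws $n_0\ge p$ independent samples and sends them to its neighbors. The *group gap* is the sum of the agents' gaps, and $\bar\chi$ denotes the clique cover number of the graph.

## 4 The `Clip-PMBRL` Algorithm

### 4.1 Dynamics Model Learning

Let $\hat\phi$ maximize $\mathcal L(\phi)=\sum_{\mathcal D}\ln T_\phi(s'|s,a)$ over $\Phi$, and put $\hat T=T_{\hat\phi}$. For $\delta\in(0,1)$, set

$$\xi=1+p\ln(n+1)+\ln\frac2\delta,\qquad \eta=4\sqrt{\frac{C\xi}{n}},\qquad \Phi_{\mathcal D}=\{\phi\in\Phi:\mathcal L(\phi)\ge\mathcal L(\hat\phi)-\xi\}.$$

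Since $\mathcal L$ is concave, optimizing a linear function over $\Phi_{\mathcal D}$ takes one call. Write $\mathrm{TV}_\phi(s,a)$ for the distance between $T_\phi(\cdot|s,a)$ and $\hat T(\cdot|s,a)$. Lemma 1 in Appendix A, Definition 1 and the triangle inequality show that, with probability at least $1-\delta$,

$$\phi^*\in\Phi_{\mathcal D}\qquad\text{and}\qquad\langle d^*,\mathrm{TV}_\phi^2\rangle\le\eta^2\quad\text{for all }\phi\in\Phi_{\mathcal D}.\tag{3}$$

On this event, Lemma 2 shows that the exact max-min policy over $\Phi_{\mathcal D}$ has gap at most $2\eta/h=\tilde O(E_n)$, as in [2].

### 4.2 Clipped Pessimistic Actor-Critic

If $\sqrt p\,\eta>h$, the guarantee below is trivial and we output any policy. Otherwise, set

$$\lambda=\tfrac12\sqrt{h\sqrt p\,\eta}\le h/2 .$$

The critic treats model errors above $\lambda$ pointwise. It treats smaller errors jointly, through one linearization.

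The actor works on the polytope

$$\mathcal O=\Big\{q\ge0:\ \sum\nolimits_aq(s,a)\le h\mu_0(s)+\gamma(q\hat T)(s)\ \text{ for all }s\Big\}.$$

Every $q\in\mathcal O$ has $\|q\|_1\le1$. It equals $d_{\hat T}^\pi$ for the partial policy $\pi(a|s)=q(s,a)/[h\mu_0(s)+\gamma(q\hat T)(s)]$, with $0/0=0$. Given $q$ and this $\pi$, the critic performs four steps.

1. Define
$$(\mathcal Bv)(s)=\sum_a\pi(a|s)\Big[hr+\gamma\min\big\{\hat Tv,\ \lambda+\min_{\phi\in\Phi_{\mathcal D}}T_\phi v\big\}\Big](s,a),$$
with the minima taken separately at each $(s,a)$. This is a $\gamma$-contraction of $[0,1]^{\mathcal S}$. Apply it $\lceil h^{-1}\ln n\rceil$ times to $0$, obtaining $v$ with $\|v-\mathcal Bv\|_\infty\le1/n$.
2. Compute the widths $W(s,a)=\max_{\phi\in\Phi_{\mathcal D}}|((T_\phi-\hat T)v)(s,a)|$. Also compute a minimizer $\phi'$ of $\langle q,T_\phi v\rangle$ over $\Phi_{\mathcal D}$.
3. Let $N(u)=\frac12\sum_{s,a}q(s,a)\|(T_{\hat\phi+u}-\hat T)(\cdot|s,a)\|_1$. This is a known seminorm. Lemma 3, applied to its dual ball, gives at most $p^2$ vectors $g_i$ with
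$$\max_i|\langle g_i,u\rangle|\le N(u)\le\sqrt p\,\max_i|\langle g_i,u\rangle|.$$
Let $\phi''$ maximize $\max_i|\langle g_i,\phi-\hat\phi\rangle|$ over $\Phi_{\mathcal D}$. This takes at most $2p^2$ calls and ensures
$$\langle q,\mathrm{TV}_\phi\rangle\le\sqrt p\,\langle q,\mathrm{TV}_{\phi''}\rangle\quad\text{for all }\phi\in\Phi_{\mathcal D}.\tag{4}$$
4. Return the penalty
$$\ell=2(W-\lambda)_++\mathrm{TV}_{\phi'}+\frac{2\lambda\sqrt p}{h}\,\mathrm{TV}_{\phi''}.\tag{5}$$

> **Algorithm 1 (`Clip-PMBRL`).** Set $q_1=0$, $X=16p|\mathcal S||\mathcal A|n$ and $G=4\sqrt{p|\mathcal S||\mathcal A|}/h$.
>
> For $t=1,\dots,X$, let $\pi_t$ be the partial policy of $q_t$, and obtain $\ell_t$ from the critic. Let $q_{t+1}$ be the Euclidean projection of $q_t+(r-\ell_t/h)/(G\sqrt X)$ onto $\mathcal O$.
>
> Output a completion of $\pi_t$ for a uniformly random $t$.

The number of calls is polynomial in $n$, $p$, $|\mathcal S|$, $|\mathcal A|$ and $1/h$.

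## 5 Theoretical Guarantees of `Clip-PMBRL`

### 5.1 Methodology

We work on the event (3). Let $q^*=d^{\pi^*}_{T\wedge\hat T}$, where $\wedge$ is the entrywise minimum. Then $q^*\in\mathcal O$ and $q^*\le d^*$. With $F_t(q)=\langle q,r-\ell_t/h\rangle$, the average gap is at most

$$\underbrace{\frac1X\sum_t\big[J_{T,\pi^*}-F_t(q^*)\big]}_{\Delta_a}+\underbrace{\frac1X\sum_t\big[F_t(q^*)-F_t(q_t)\big]}_{\Delta_b}+\underbrace{\frac1X\sum_t\big[F_t(q_t)-J_{T,\pi_t}\big]}_{\Delta_c}.$$

We repeatedly use $|(T_\phi-\hat T)v|\le\mathrm{TV}_\phi$, which holds because $0\le v\le1$.

### 5.2 PAC Bound of Each Agent

#### 5.2.1 Bounding $\Delta_a$

Lemma 2 and (3) give $J_{T,\pi^*}-\langle q^*,r\rangle\le\eta/h$.

Next, apply Lemma 3 to $\Phi_{\mathcal D}-\hat\phi$. It yields one distribution $\nu$ on $\Phi_{\mathcal D}$ such that $W^2\le p\,\mathbb E_{\phi\sim\nu}\mathrm{TV}_\phi^2$ at every $(s,a)$. Hence $\langle d^*,W^2\rangle\le p\eta^2$. Since $2(W-\lambda)_+\le W^2/(2\lambda)$,

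$$\langle q^*,\ell_t\rangle\le\langle d^*,\ell_t\rangle\le\frac{p\eta^2}{2\lambda}+\eta+\frac{2\lambda\sqrt p\,\eta}{h}=\eta+\frac{2(\sqrt p\,\eta)^{3/2}}{\sqrt h}.$$

Therefore $\Delta_a\le2\eta/h+2(\sqrt p\,\eta/h)^{3/2}$.

#### 5.2.2 Bounding $\Delta_b$

Since $\lambda\le h/2$, we have $0\le\ell_t\le4\sqrt p$, so $\|r-\ell_t/h\|_2\le G$. Also $\|q^*-q_1\|_2\le1$. Online gradient ascent with step size $\beta_0$ has regret at most $1/(2\beta_0)+\beta_0XG^2/2$ [16]. With $\beta_0=1/(G\sqrt X)$, this gives

$$\Delta_b\le\frac G{\sqrt X}=\frac1{h\sqrt n}\le\frac\eta{4h}.$$

#### 5.2.3 Bounding $\Delta_c$

Fix a round and drop the index $t$. Suppose that a kernel $P$ and a function $g$ satisfy $\mathcal Bv=\sum_a\pi(a|\cdot)[hr+\gamma Pv-\gamma g]$. Integrate $v-\mathcal Bv$ against $h\mu_0+\gamma d_P^\pi P$, which has mass at most one. By (2), we obtain

$$\Big|J_{P,\pi}-\langle\mu_0,v\rangle-\frac\gamma h\langle d_P^\pi,g\rangle\Big|\le\frac1{hn}.\tag{6}$$

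Put $y=(T-\hat T)v$ and $\beta=\big(\max_{\phi\in\Phi_{\mathcal D}}(\hat T-T_\phi)v-\lambda\big)_+$. The minimum in the definition of $\mathcal B$ equals $\hat Tv-\beta=Tv-(y+\beta)$. Thus (6) applies to $(P,g)=(\hat T,\beta)$ and to $(P,g)=(T,y+\beta)$. Writing $d=d_T^\pi$ and subtracting gives

$$\langle q,r\rangle-J_{T,\pi}\le\frac\gamma h\big[\langle q,\beta\rangle-\langle d,y+\beta\rangle\big]+\frac2{hn}.$$

Let $f$ be $y$ clipped to $[-\lambda,\lambda]$. Because $\phi^*\in\Phi_{\mathcal D}$, we have $y+\beta\ge\max\{y,-\lambda\}\ge f$. The bracket is therefore at most

$$\underbrace{\langle q,\beta+y-f\rangle}_{\Gamma_a}+\underbrace{\langle q,-y\rangle}_{\Gamma_b}+\underbrace{\langle q-d,f\rangle}_{\Gamma_c}.$$

- Both $\beta$ and $y-f$ are at most $(W-\lambda)_+$, so $\Gamma_a\le2\langle q,(W-\lambda)_+\rangle$.
- By the choice of $\phi'$, we have $\Gamma_b\le\langle q,(\hat T-T_{\phi'})v\rangle\le\langle q,\mathrm{TV}_{\phi'}\rangle$.
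- By Lemma 2 and (4), we have $\Gamma_c\le\lambda\|q-d\|_1\le\frac{2\lambda}h\langle q,\mathrm{TV}_{\phi^*}\rangle\le\frac{2\lambda\sqrt p}h\langle q,\mathrm{TV}_{\phi''}\rangle$.

These bounds sum to $\langle q,\ell\rangle\ge0$. Hence $\Delta_c\le2/(hn)\le\eta/(2h)$. Adding the bounds on $\Delta_a$, $\Delta_b$ and $\Delta_c$ proves the following theorem.

**Theorem 1 (PAC Bound).** *Suppose Assumptions 1 and 2 hold and $C_{\pi^*}\le C$. With probability at least $1-\delta$, the gap of `Clip-PMBRL`, averaged over its choice of iterate, is at most*

$$\frac{3\eta}{1-\gamma}+2\Big(\frac{\sqrt p\,\eta}{1-\gamma}\Big)^{3/2}.$$

*With $\delta=1/n$, its expected gap is $O(R(n)\ln^{3/4}n)$.*

## 6 Hard Instances and Lower Bounds

### 6.1 Data Collection

All our instances have two actions and two absorbing states, *goal* and *crash*. The reward is $1$ at the goal and $0$ elsewhere. The normalized value is therefore $\mathbb E\gamma^{\mathsf t}$, where $\mathsf t$ is the arrival time at the goal. A geometric wait with exit probability $u$ contributes the factor $\gamma u/(h+\gamma u)$. Actions matter only where we say so.

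The data come from a closed *test track* with states $(j,\sigma)\in[m]\times\{\pm1\}$. The track depends on parameters $x\in[-1,1]^m$ and a known $\alpha\in(0,1]$. From $(j,\sigma)$, the next index is uniform. Independently, the sign is kept with probability $(1+\alpha x_j)/2$ and flipped otherwise.

The distribution $\rho$ is uniform on the track, which is stationary under every model. The learner may be told $\rho$. Writing $|x|^2=\|x\|_2^2/m$, we have

$$\mathbb E_\rho\mathrm{TV}(T_\phi,T)^2=\alpha^2|x-x^*|^2/4.\tag{7}$$

### 6.2 The Statistical Term

This term follows from Assouad's argument. Take $m=p$, $\Phi=[-1,1]^p$, $\alpha=\frac1{20}\sqrt{p/n}$ and $\kappa=\min\{1,E_n/20\}$.

The agent starts at one of $p$ decision states, chosen uniformly. At state $j$, action $\sigma\in\{\pm1\}$ leads to its own waiting state. That state moves to the goal with probability $h(1+\kappa\sigma x_j)/2$, moves to the crash with probability $h(1-\kappa\sigma x_j)/2$, and otherwise stays.

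The waiting states with index $j$ have total occupancy at most $1/p$. Hence (7) gives $C_{\pi^*}\le h^2\kappa^2/\alpha^2\le C$.

Let $x^*$ be a uniform sign vector. By Lemma 4, any learner errs at a given $j$ with probability at least $\frac12(1-\sqrt{1/200})>0.46$. Each error costs $\gamma^2\kappa/((1+\gamma)p)\ge\kappa/(6p)$. Consequently, for any number of calls,

$$\mathbb E[\text{gap}]\ge\tfrac1{15}\min\{1,E_n/20\}.\tag{8}$$

### 6.3 The Computational Term

#### 6.3.1 A Two-Route MDP

Let $\phi=(x,z_1,z_2)\in[-1,1]^{3m}$ and $\kappa\in(0,1]$. At the initial state, the agent chooses a route $b\in\{1,2\}$ and moves to the *approach state* $(b,j)$ with $j$ uniform in $[m]$.

- The approach state $(b,j)$ moves to the *junction* $(b,j,\sigma)$ with probability $h\kappa(1+\sigma z_{b,j})/2$, for each $\sigma=\pm1$. Otherwise it stays.
- The junction $(b,j,\sigma)$ moves to the goal with probability $h(1-\sigma\sqrt\kappa\,z_{b,j})/2$ and to the crash with probability $h(1+\sigma\sqrt\kappa\,z_{b,j})/2$. Otherwise it stays.

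All transitions are affine in $\phi$. Multiplying the waiting factors and summing over $\sigma$ gives the value of route $b$:

$$\frac{\gamma^3\kappa}{(1+\gamma\kappa)(1+\gamma)}\cdot\frac{1-\sqrt\kappa\,|z_b|^2}{2}.$$

The first factor is at least $\kappa/18$. So if $z_b^*=0$, route $b$ is optimal, and

$$\text{the other route has gap at least }\ \kappa^{3/2}|z^*_{3-b}|^2/36.\tag{9}$$

We next bound the coverage of route $b$. Its approach state with index $j$ has occupancy at most $1/m$, and there $\mathrm{TV}(T_\phi,T)=h\kappa|z_{b,j}|/2$. Its two junctions with index $j$ have total occupancy at most $\kappa/m$, and there $\mathrm{TV}(T_\phi,T)=h\sqrt\kappa|z_{b,j}|/2$. Thus $\mathbb E_{d^*}\mathrm{TV}(T_\phi,T)^2\le h^2\kappa^2|z_b|^2/2$. By (7),

$$|z_b|\le A\,|x-x^*|\ \text{ on }\Phi\quad\Longrightarrow\quad C_{\pi^*}\le2h^2\kappa^2A^2/\alpha^2.\tag{10}$$

This explains the exponent $3/2$. The junctions have occupancy at most $\kappa$, so Definition 1 tolerates a perturbation of relative size $\sqrt\kappa$ there.

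#### 6.3.2 Hiding the True Model

Let $m=\lfloor p/3\rfloor$ and $\tau=\sqrt{2\ln(20Q)}$. Assume for now that $\tau\le\sqrt m/4$. Set

$$\alpha=\frac1{20}\sqrt{\frac mn},\qquad\kappa=\min\Big\{1,\frac m{120h\tau}\sqrt{\frac Cn}\Big\}.$$

Write $K(u)=\{z\in[-1,1]^m:\|z\|_2\le u\}$, and define

$$\Phi_0=K(\sqrt m/2)\times K(\tau)\times K(\tau).$$

Draw $b\in\{1,2\}$ and $\omega,\zeta\in\{\pm1\}^m$ uniformly and independently. The true parameter and the class are

$$x^*=\tfrac34\omega,\qquad z_b^*=0,\qquad z^*_{3-b}=\tfrac34\zeta,\qquad\Phi=\mathrm{conv}(\Phi_0\cup\{\phi^*\}).$$

On $\Phi_0$ we have $|x-x^*|\ge1/4$ and $|z_b|\le\tau/\sqrt m$. Moving toward $\phi^*$ scales both quantities by the same factor. Hence (10) applies with $A=4\tau/\sqrt m$, and

$$C_{\pi^*}\le12800\,h^2\kappa^2\tau^2n/m^2\le C.$$

#### 6.3.3 Comparing Two Runs

Fix the learner's random bits. Consider a *reference run*, in which it receives the real data but its calls are answered for $\Phi_0$. The queries and the output of this run depend only on $\mathcal D$. Since $\mathcal D$ is independent of $b$, this run takes the wrong route with probability $1/2$.

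Let $F$ be a query of the reference run, with answer $\phi_0$. The set of points that would be better answers is

$$U=\{F<F(\phi_0)\}\ \cup\ \{F\le F(\phi_0),\ \|\phi\|_2<\|\phi_0\|_2\}.$$

If the answer is "infeasible", put $U=\{F<\infty\}$. In either case $U$ is convex and disjoint from $\Phi_0$. So there is a vector $w\ne0$, determined by $\mathcal D$, such that

$$\langle w,\phi\rangle\ge M(w):=\max_{\phi'\in\Phi_0}\langle w,\phi'\rangle\quad\text{for all }\phi\in U.$$

Suppose $\langle w,\phi^*\rangle<M(w)$. Then every point of $\Phi\setminus\Phi_0$ satisfies the same strict inequality, so $U\cap\Phi=\emptyset$. The query then has the same answer for $\Phi$ as for $\Phi_0$.

It remains to show that this inequality is likely. Let $\bar\omega=\mathbb E[\omega\,|\,\mathcal D]$. Lemma 4 gives $\mathbb E\|\bar\omega\|_2^2\le2n\alpha^2=m/200$. By Markov's inequality, $\|\bar\omega\|_2\le\sqrt m/4$ except with probability $0.08$.

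Condition on such a dataset and on $b$. The coordinates of $\omega$ are independent, and $\|\bar\omega\|_2+\tau\le\sqrt m/2$. The vector $\zeta$ is still uniform. Apply Lemma 5 to $\omega$ and to $\zeta$, with the corresponding blocks of $w$. Except with probability $2e^{-\tau^2/2}=1/(10Q)$,

$$\langle w,\phi^*\rangle\le\tfrac34M(w)<M(w).$$

The last inequality holds because $0$ is interior to $\Phi_0$.

By a union bound and induction over the calls, the real run equals the reference run except with probability $0.18$. It therefore takes the wrong route with probability at least $0.32$. By (9),

$$\mathbb E[\text{gap}]\ge0.32\cdot\frac9{16}\cdot\frac{\kappa^{3/2}}{36}=\frac{\kappa^{3/2}}{200}.\tag{11}$$

Since $m\ge p/5$, we have $\kappa=\Omega(\min\{1,E_n\sqrt{p/\ln(20Q)}\})$. In the excluded case $\tau>\sqrt m/4$, we have $p/\ln(20Q)<160$, so (8) alone gives the bound below. Taking the better of the two constructions proves the following theorem.

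**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$, $C\ge1$, $n\ge p\ge3$ and $Q\ge1$. There is a distribution over instances satisfying Assumptions 1 and 2, with two actions, at most $5p+2$ states and $C_{\pi^*}\le C$, under which every $Q$-call learner has*

$$\mathbb E[\text{gap}]\ \ge\ c\,\min\Big\{1,\ E_n+\Big(E_n\sqrt{\frac p{\ln(20Q)}}\Big)^{3/2}\Big\}.$$

For polynomial $Q$, Theorems 1 and 2 agree up to logarithms. Solving $R(n)=\varepsilon$ gives the sample size stated in the abstract. Its second term dominates when $\varepsilon>p^{-3/2}$.

For example, take $\gamma=1/2$, $C=1$ and $n=\lceil p^{3/2}\rceil$. Exact pessimism has gap $\tilde O(p^{-1/4})$, while every learner with at most $e^{\sqrt p}$ fits and projections has constant gap.

### 6.4 Group PAC Bounds

Agent $i$ holds $n_i=n_0(1+\deg i)$ samples. Summing over a partition into $\bar\chi$ cliques gives $\sum_i1/n_i\le\bar\chi/n_0$. As a function of $1/n$, the rate $R$ is concave and nondecreasing. Jensen's inequality therefore gives $\sum_iR(n_i)\le I\,R(In_0/\bar\chi)$.

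Conversely, on $\bar\chi$ disjoint equal cliques, each clique holds exactly $In_0/\bar\chi$ samples. The distribution in Theorem 2 does not depend on the learner, so the agents' lower bounds add. This proves the next theorem.

**Theorem 3 (Group Bound).** *Suppose Assumptions 1 and 2 hold and $C_{\pi^*}\le C$. On any fixed graph, agents running `Clip-PMBRL` have expected group gap*

$$\tilde O\Big(\min\Big\{I,\ \frac1{1-\gamma}\sqrt{\frac{Cp\,\bar\chi I}{n_0}}+I^{1/4}\Big(\frac{Cp^2\bar\chi}{(1-\gamma)^2n_0}\Big)^{3/4}\Big\}\Big).$$

*On $\bar\chi$ disjoint equal cliques, this is minimax optimal up to logarithms among protocols with polynomially many calls, even if communication within each clique is unrestricted.*

The square-root term has the form of the clique cover term in [1]. The last term is the cost of using only convex programs.

### 6.5 Explicit Model Classes

A separation persists when the learner can read all of $\Phi$. The proof reuses the two-route MDP and is given in Appendix B.

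**Theorem 4 (Explicit Polytopes).** *Fix an integer $k\ge1$. Consider instances satisfying Assumptions 1 and 2 with $\gamma=1/2$, $C_{\pi^*}\le1$ and $n=p\lceil\ln p\rceil^k$. Let the affine map, $\rho$, and linear inequalities defining $\Phi\subset\mathbb R^p$ be given explicitly in rational numbers. If a randomized polynomial-time algorithm has expected gap at most $1/144$ on all such instances, then NP = RP.*

For $k\ge2$, the gap of exact pessimism on these instances tends to zero as $p$ grows.

## 7 Conclusion and Discussion

We have determined, up to logarithms, the sample complexity of learning with polynomially many convex programs over an affine model class under the model-based coefficient. The guarantee of `MA-PMBRL` cannot be sharpened to the `CPPO` rate by any algorithm of this kind. At constant accuracy, the loss is a factor of nearly $p$ in samples. At accuracy below $p^{-3/2}$, the clipped critic removes the loss.

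Three questions remain open here. We have not matched the dependence on $\ln Q$ when $Q$ is exponentially large. For explicit polytopes, we exclude polylogarithmic losses but do not prove the full $p^2$ term. Finally, our upper bound does not cover continuous states or the neural parameterizations used in the experiments of [1].

## Appendix A: Useful Lemmas

The first lemma adapts the shrinking argument for universal portfolios [17].

**Lemma 1 (Likelihood Set).** *Let $D(\phi)=\mathbb E_\rho\mathrm{TV}(T_\phi,T)^2$. With probability at least $1-\delta$, we have $\phi^*\in\Phi_{\mathcal D}$, and $D(\phi)\le4\xi/n$ for all $\phi\in\Phi_{\mathcal D}$.*

*Proof.* Put $\Lambda(\phi)=\mathcal L(\phi)-\mathcal L(\phi^*)$. For fixed $\phi$, we have $\mathbb Ee^{\Lambda}\le1$. The Hellinger affinity is at most $1-\mathrm{TV}^2/2$, so also $\mathbb Ee^{(\Lambda+nD)/2}\le1$.

Let $\nu$ be uniform on $\Phi$ within its affine hull. By Markov's inequality, with probability at least $1-\delta$, both $\int e^\Lambda d\nu$ and $\int e^{(\Lambda+nD)/2}d\nu$ are at most $2/\delta$.

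For any $\phi\in\Phi$, the set $\frac n{n+1}\phi+\frac1{n+1}\Phi$ has $\nu$-measure at least $(n+1)^{-p}$. On this set, $\Lambda\ge\Lambda(\phi)-1$ and $nD\ge nD(\phi)-2$. Restricting both integrals to it gives

$$\Lambda(\phi)\le\xi,\qquad\Lambda(\phi)+nD(\phi)\le2\xi+1.$$

The first inequality at $\hat\phi$ shows that $\phi^*\in\Phi_{\mathcal D}$. On $\Phi_{\mathcal D}$ we have $\Lambda\ge-\xi$, so the second gives $nD\le3\xi+1\le4\xi$. ∎

**Lemma 2 (Common Occupancy).** *Let $P,P'$ be kernels, let $\pi$ be a partial policy, and put $d_\wedge=d^\pi_{P\wedge P'}$. Then*

$$\|d_P^\pi-d_\wedge\|_1\le h^{-1}\langle d_\wedge,\mathrm{TV}(P,P')\rangle,\qquad\|d_P^\pi-d_{P'}^\pi\|_1\le2h^{-1}\langle d_P^\pi,\mathrm{TV}(P,P')\rangle.$$

*Proof.* The difference $e=d_P^\pi-d_\wedge$ is nonnegative. Subtract the two instances of (2) and sum over $(s,a)$. This gives $\|e\|_1\le\gamma\|e\|_1+\gamma\langle d_\wedge,\mathrm{TV}(P,P')\rangle$, which proves the first claim. The second follows by symmetry and $d_\wedge\le d_P^\pi$. ∎

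**Lemma 3 (Kiefer and Wolfowitz [18]).** *For every nonempty compact $K\subset\mathbb R^p$, there is a distribution $\nu$ on at most $p^2$ points of $K$ such that $\max_{g\in K}\langle g,u\rangle^2\le p\,\mathbb E_{g\sim\nu}\langle g,u\rangle^2$ for all $u\in\mathbb R^p$.*

**Lemma 4 (Posterior on the Track).** *Let $x^*=c'\omega$, where $0<c'\le1$ and $\omega$ is a uniform sign vector. Given $\mathcal D$, the coordinates of $\omega$ are independent. If $n_j$ samples start at index $j$, then $\bar\omega_j=\mathbb E[\omega_j\,|\,\mathcal D]$ satisfies $\mathbb E[\bar\omega_j^2\,|\,n_j]\le2n_j\alpha^2$.*

*Proof.* The likelihood factorizes over $j$. By Pinsker's inequality, $\bar\omega_j^2/2$ is at most the KL divergence of the posterior of $\omega_j$ from its prior. The mean of this divergence is the mutual information between $\omega_j$ and its $n_j$ samples. That information is at most $n_j\mathrm{KL}\big(\mathrm{Ber}(\frac{1+\alpha}2)\,\|\,\mathrm{Ber}(\frac12)\big)\le n_j\alpha^2$. ∎

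The last lemma extends a bound of Montgomery-Smith [19] to biased signs.

**Lemma 5.** *Let $\omega\in\{\pm1\}^m$ have independent coordinates and mean $\bar\omega$. Let $\tau>0$ and $u\ge\|\bar\omega\|_2+\tau$. For every fixed $w$,*

$$\Pr\Big[\langle w,\omega\rangle>\max_{z\in K(u)}\langle w,z\rangle\Big]\le e^{-\tau^2/2}.$$

*Proof.* By convex duality, the maximum equals $\|w'\|_1+u\|w''\|_2$ for some decomposition $w=w'+w''$. We always have $\langle w',\omega\rangle\le\|w'\|_1$. By Hoeffding's inequality, $\langle w'',\omega\rangle\le(\|\bar\omega\|_2+\tau)\|w''\|_2$ except with probability $e^{-\tau^2/2}$. ∎

## Appendix B: Proof of Theorem 4

A label cover instance is a bipartite multigraph in which each edge $e=(u,v)$ carries a possibly partial map $f_e$ from labels of $u$ to labels of $v$. Its value is the largest fraction of edges that one labeling satisfies.

We use the following result of Dinur and Steurer [20, Corollary 1.4 and Section 6.1]. For each constant $c>0$, a polynomial-time reduction maps a formula of length $N$ to a label cover instance whose size and alphabet are $N^{O(1)}$. The value is $1$ if the formula is satisfiable, and at most $(\ln N)^{-c}$ otherwise. We take $c=k+3$.

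Given two formulas, pad them to a common large length $N$, and let $\mathcal I_1,\mathcal I_2$ be their label cover instances. We show that when exactly one formula is unsatisfiable, the assumed algorithm identifies it.

**The polytope.** For $b=1,2$, introduce $\theta_b\in[0,1]$ and variables $y^b_u(i)\ge0$ for the vertices $u$ and labels $i$ of $\mathcal I_b$. For every vertex $u$, and for every edge $e=(u,v)$ and label $i$, impose

$$\sum_iy_u^b(i)\le\theta_b,\qquad y_v^b(i)=\sum_{i':f_e(i')=i}y_u^b(i').$$

Encode labels as bit strings of a common logarithmic length. For each edge $(u,v)$ and each bit string $\chi$ of that length, consider the linear form $\sum_i(-1)^{\chi\cdot i}y_v^b(i)$.

Let $m_0=N^{O(1)}$ be a common multiple of the numbers of forms for $b=1,2$, and at least the total number of variables so far. Put $l=\lceil\log_2(100m_0)\rceil$ and $m=lm_0$. Let $z_b\in[-1,1]^m$ list the forms of $\mathcal I_b$, each equally often. Parseval's identity gives

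$$|z_b|^2=\mathbb E_{(u,v)}\sum_iy_v^b(i)^2\le\theta_b^2\,\mathrm{val}(\mathcal I_b).\tag{12}$$

For the inequality when $\theta_b>0$, label the vertices independently with probabilities $y^b/\theta_b$, assigning any leftover probability arbitrarily. Edge $(u,v)$ is then satisfied with probability at least $\sum_iy_v^b(i)^2/\theta_b^2$.

Split $x\in[-1,1]^m$ into $m_0$ blocks of length $l$. For each block $B$, each $b$, and each $\omega\in\{\pm1\}^l$ with product $(-1)^b$, impose

$$\langle\omega,x_B\rangle\le l-2\theta_b.\tag{13}$$

These polynomially many constraints define a polytope $\Phi$ in the variables $(x,y^1,y^2,\theta_1,\theta_2)$, with $m\le p\le2m$. We use the two-route MDP with $\gamma=1/2$ and $\kappa=1$. We take $\alpha$ to be a power of two with $m/(32n)<\alpha^2\le m/(8n)$.

**Coverage.** Suppose formula $b$ is unsatisfiable and the other is satisfiable. Define $\phi^*$ as follows:

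- $\theta_b=0$ and $y^b=0$;
- $\theta_{3-b}=1$, and $y^{3-b}$ is the indicator of a labeling that satisfies every edge;
- $x^*$ is uniform among the sign vectors whose blocks all have product $(-1)^b$.

Then $\phi^*\in\Phi$, $z_b^*=0$ and $|z^*_{3-b}|=1$.

For any $\phi\in\Phi$, sum (13) over the blocks with $\omega=x_B^*$. This gives $\langle x^*,x^*-x\rangle\ge2\theta_bm_0$, and hence $|x-x^*|\ge2\theta_b/l$. By (12) and (10), for large $N$,

$$C_{\pi^*}\le\frac{l^2(\ln N)^{-k-3}}{8\alpha^2}=O\Big(\frac1{\ln N}\Big)\le1.$$

By (9), the wrong route costs at least $1/36$. The algorithm therefore takes route $b$ with probability at least $3/4$.

**Simulating the data.** The reduction does not know $b$. It generates data from an unconstrained uniform sign vector instead.

Condition on the starting indices of the samples. The blocks are then independent under both laws. In block $B$, the true prior has density $1+(-1)^b\prod_{j\in B}\omega_j$ relative to the uniform prior. Hence the true data have density $1+(-1)^b\prod_{j\in B}\bar\omega_j$ relative to the simulated data.

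Under the simulated law the $\bar\omega_j$ are independent. By Lemma 4, the total variation distance in block $B$ is at most $\prod_{j\in B}\sqrt{2n_j\alpha^2}$. The counts are multinomial, so $\mathbb E\prod_{j\in B}n_j\le(n/m)^l$. By Jensen's inequality, the total distance is at most

$$m_0(2n\alpha^2/m)^{l/2}\le m_02^{-l}\le0.01.$$

On simulated data, the algorithm therefore names the unsatisfiable formula with probability at least $0.74$. Majority voting makes the error exponentially small.

**Self-reduction.** Given one formula, form the two restrictions of its first variable. Discard the restriction that the procedure names, and continue with the other. If both are satisfiable, either choice is safe. Thus a satisfiable formula yields a satisfying assignment with high probability. We accept only after checking the assignment, so satisfiability is in RP. ∎
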